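# Regulation Through Arbitrary Output Singularities: When a Smooth Controller Exists and What It Must Remember

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuation controllers can steer a kinematic system through a decoupling singularity, provided the closed loop meets only favourable ones. This paper determines when one smooth time-invariant feedback works from every initial state and for every set point in a ball $Y$, with no condition on the singularities. The plant is $\dot x=u$, $y=f(x)$, on a compact connected $n$-manifold $X$, where $f$ is nonconstant and $f(\partial X)$ misses $Y$. The controller state lies on a compact connected manifold $Z$.

Exact regulation, robust to vanishing disturbances, is possible for some $Z$ if and only if the fibres of $f$ contain a lower semicontinuous family of connected components. Nonzero degree is sufficient. In that case every $Z$ with $\dim Z\ge1$, $n+\dim Z\ge4$ and $\chi(X)\chi(Z)=0$ works. Thus, for $n\ge3$, one angle suffices whenever any memory does.

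For square systems with $X$ parallelizable and $\dim Z\ge1$, regulation to every positive tolerance is possible if and only if $Y\subset f(X)$ and the greatest common divisor of the degrees of $f$ on the components of $f^{-1}(\operatorname{int}Y)$ divides $\chi(X)\chi(Z)$.

At gain $k$ the controllers use inputs of size $O(k)$. They follow a moving reference of length $\ell$, within any fixed margin above their tolerance, except for a total time $O((1+\ell)/k)$. These are existence results, and they use global knowledge of $f$.

**Keywords:** decoupling singularity; kinematic singularity; dynamic feedback; homotopy continuation; Brouwer degree; Euler characteristic; h-principle.

## 1. Introduction

Inverting the output Jacobian fails where its rank drops. Borisevich [1] repairs the inverse by adding a continuation parameter to the controller state, and obtains bounded passage through isolated corank-one singularities. The guarantee assumes transversality along the resulting trajectory. The choice between reflecting and crossing is left to a supervisor, and cusps are left open. That paper also proposes the number of continuation parameters as the basic design quantity, and shows that $p$ parameters can restore the rank at a point of corank $p$.

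This raises two global questions. Which output maps admit one smooth law, without a supervisor, that works through all their singularities? What internal state does that law need? The answers below do not involve the corank. They depend on the persistence of solutions and on the topology of the controller's state space.

**Contributions.**

1. A necessary and sufficient condition for exact robust regulation (Theorem 2). When it holds, one angle suffices for $n\ge3$, and one angle with one real parameter suffices for $n=2$.
2. A divisibility criterion for regulation to arbitrary positive tolerance in square systems on parallelizable manifolds (Theorem 1). For a proper map of $\mathbb R^n$, $n\ge2$, and a large reference ball, either static feedback suffices or no number of bounded real parameters does (Corollary 1).
3. A tracking estimate of optimal order in the gain (Proposition 1). For smooth square systems, an implementation with $n$ extra states reproduces feedback linearization away from the critical values, except during short transients (Proposition 4).

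Sections 2–5 give the prior work, the setting and the topological tools. Section 6 treats positive tolerance and Sections 7–8 treat exact regulation. Sections 9–10 give consequences, and Sections 11–12 conclude.

## 2. Related work

**Control near singularities.** Damped least squares [2] regularizes the inverse. Approximate linearization [3] and switching [4] handle loss of relative degree. Liu [5] obtains exact global tracking when the inversion algorithm is globally regular and a state bound holds, and these hypotheses also yield a global section. Here no section need exist, even locally. Baker and Wampler [6] relate repeatable inverse kinematics to continuous sections.

**Topological obstructions.** The conditions of Brockett [7] and Coron [8], and recent refinements [9, 10], are necessary conditions for stabilization. Our degree argument belongs to this tradition and is an elementary form of Dold's fixed point transfer [11]. The new points are its consequence for controller memory and its converse.

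**Globally convergent solvers.** Global Newton methods [12] converge from suitable initial points. Monodromy obstructs branch-free and rational root finding [13, 14]. Milionis et al. [15] use Conley theory to obstruct game dynamics. Wang [16] builds everywhere convergent game dynamics, separately for each game, in one version with an auxiliary circle. We require smooth dependence on the set point, which is what creates the obstruction.

**Selections and flexibility.** Theorem 2 can be read as a dynamic counterpart of Michael's selection theorem [17], without convexity. Essential components go back to Kinoshita [18]. We use the Phillips–Gromov theorem [19, 20] and Conley's method of building Lyapunov functions from trapping regions [21]. The idea of confining recurrence in pieces of zero Euler characteristic comes from Wilson [22] and Asimov [23].

## 3. Problem setup

Let $X$ be a compact connected smooth $n$-manifold, possibly with boundary, and consider
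$$\dot x=u,\qquad y=f(x),$$
with $f$ continuous. References lie in a closed Euclidean ball $Y$, normalized to be the unit ball. Put
$$e(x,y)=|f(x)-y|,\qquad \Gamma_y=\{x:e(x,y)=0\}.$$
We assume throughout that $\Gamma_y\cap\partial X=\emptyset$ and $\Gamma_y\ne X$ for all $y\in Y$. Theorem 2 and Proposition 1 hold for any continuous $e\ge0$ with these properties, so they also cover implicit equations.

The *memory* is a compact connected smooth manifold $Z$ of dimension $p\ge0$, possibly with boundary. A $p$-ball represents $p$ bounded real parameters, and a point represents static feedback. Write $M=X\times Z$, $m=(x,z)$ and $N=n+p$.

A *controller* is a vector field $\eta_y$ on $M$, smooth in $(m,y)$, pointing strictly inward along each boundary face. Its $X$-component is the input. With gain $k$, reference $y^*$ and disturbance $w$, the closed loop is
$$\dot m=k\,\eta_{y^*(t)}(m)+w(t).\tag{1}$$
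Solutions are locally absolutely continuous curves in $M$.

**Definition 1 (Regulator).** The controller is an *$\varepsilon$-regulator* if, for each constant $y^*=y$, every solution with $w(t)\to0$ satisfies $\limsup_{t\to\infty}e(x(t),y)\le\varepsilon$. It is *exact* if $\varepsilon=0$.

This property does not depend on $k$. It covers convergent references, whose deviation from their limit acts as a vanishing disturbance.

**Definition 2 (Certificate).** A *certificate of tolerance $\varepsilon$* is a smooth function $L:M\times Y\to\mathbb R$ such that at every $(m,y)$ either $dL_y(\eta_y)<0$, or $dL_y=0$ and $e\le\varepsilon$.

Here and below, $d$ differentiates in $m$ only.

**Proposition 1 (Tracking).** *A controller with a certificate of tolerance $\varepsilon$ is an $\varepsilon$-regulator. For each $\varepsilon'>\varepsilon$ there is $C$ such that, for every locally absolutely continuous reference, every $k>0$ and every solution,*
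$$\operatorname{meas}\{t\le T:e(x(t),y^*(t))\ge\varepsilon'\}\le\frac Ck\Big(1+\int_0^T(|\dot y^*|+|w|)\,dt\Big).\tag{2}$$

*Proof.* On the compact set $\{e\ge\varepsilon'\}$ we have $dL(\eta)\le-a<0$, and $dL(\eta)\le0$ everywhere. Integrating
$$\dot L=k\,dL(\eta)+dL(w)+\partial_yL\,\dot y^*$$
gives (2).

Now fix $y$ and let $w\to0$. The quantity $dL_y(\eta_y)$ is bounded away from zero near a regular level of $L_y$, so eventually that level cannot be crossed upward. Regular values are dense by Sard's theorem, so $L_y(m(t))$ converges. By Grönwall's inequality, $L_y$ is constant on the undisturbed orbit of any limit point. Hence $e\le\varepsilon$ at that point. ∎

**Remark 1 (The order $1/k$ is optimal).** Take $f(x)=x^3-x$, $|u|\le k$, and a slow monotone sweep of $y^*$ from $-1$ to $1$. To follow both ends of the sweep, $x$ must traverse $[-0.8,-0.3]$, where $f>1/5$, and later $[0.3,0.8]$, where $f<-1/5$. Either $y^*\le0$ throughout the first passage or $y^*\ge0$ throughout the second. Each sweep therefore costs time at least $1/(2k)$ with error at least $1/5$.

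**Remark 2 (Plants with drift).** The plant $\dot x=a(x,\omega)+G(x,\omega)u$, with $G$ invertible and a measured internal state $\omega$, reduces to ours by feedback. Its decoupling matrix is $Df\,G$. If the internal dynamics is input-to-state stable with respect to $x$, then $\omega$ stays bounded. Rank loss of $G$ itself is not covered.

## 4. Motivating example

Identify $\mathbb R^2$ with $\mathbb C$ and let $f(x)=x^2+2\bar x$. The rank drops by one on the unit circle, where $f$ has folds and three cusps. At each of these points one generic column $b$ makes $[Df\mid b]$ surjective, so the pointwise criterion of [1] asks for one parameter. But $f$ has degree two. By Corollary 1 below, no number of bounded real parameters regulates it accurately on a large disc.

An angle behaves differently. Informally, let $x$ follow a loop whose image is nearly dense in $Y$, and stop when the error is small. This search can start anywhere on the loop, but its resolution is fixed. Our main task is to reach zero error while keeping finitely many states, smoothness and robustness.

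## 5. Background: moving critical points

A *pair* $(V,\xi)$ consists of smooth functions $V_y$ on $M$ and continuous covector fields $\xi_y$. Both depend continuously on $y$, with the $C^\infty$ topology for $V_y$. The *defect set* is the closure in $M\times Y$ of $\{\xi_y\ne dV_y\}$. Smooth domains are always of codimension zero.

We use two classical results.

**Phillips–Gromov theorem** [19; 20, §7.2]. *Let $W$ be a compact manifold with $\partial W=\partial_0\sqcup\partial_1$, such that every component of $W$ meets $\partial_1$. Let $(V,\xi)$ be a pair on $W$ parametrized by a simplex $\sigma$, with $\xi$ nowhere zero. Suppose $\xi=dV$ near $\partial_0$ and over $\partial\sigma$. Then the pair is homotopic through such pairs, without change near $\partial_0$ or over $\partial\sigma$, to one with $\xi=dV$.*

**Hopf's theorem** [24, Part III]. *Consider a real bundle of rank $N$ over a compact connected manifold $W$ of dimension at least two, with the same orientation character as $W$.*

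- *If $\dim W=N$, a nowhere-zero section on $\partial W$ has a nowhere-zero extension exactly when the total index of an extension is zero.*
- *If $\dim W=N-1$, two nowhere-zero sections that agree on $\partial W$ have an integer difference degree. They are homotopic relative to $\partial W$ exactly when it vanishes.*

**Lemma 1 (Localization).** *Triangulate $Y$. For each closed simplex $\sigma$ let $E_\sigma\subset\Omega_\sigma\subset\operatorname{int}M$ be open sets, both increasing with $\sigma$, such that every component of $\Omega_\sigma$ meets $E_\sigma$. Suppose that, over each $\sigma$, $\xi=dV$ outside a compact subset of $\Omega_\sigma$ and $\xi\ne0$ outside $E_\sigma$.*

*Then there is a pair $(V',\xi')$, where $\xi'$ has the same zeros as $\xi$, such that over each $\sigma$:*

- *the two pairs agree outside a compact subset of $\Omega_\sigma$;*
- *$\xi'=dV'$ outside a compact subset of $E_\sigma$.*

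*Proof.* Consider deformations $(V+\phi^s,g^s\xi)$, $0\le s\le1$, where $g^s$ is a family of automorphisms of $T^*M$, $\phi^0=0$ and $g^0=\mathrm{id}$. Call a deformation *allowed* if, over each $\sigma$, it is trivial outside a compact subset of $\Omega_\sigma$. Allowed deformations preserve the hypotheses. They extend from a skeleton to all of $Y$, by retracting each $\sigma\times[0,1]$ onto $\sigma\times\{0\}\cup\partial\sigma\times[0,1]$.

Proceed by induction over skeleta, and suppose the conclusion holds over $\partial\sigma$. Choose a compact smooth domain $W_0\subset\Omega_\sigma$ whose interior contains the defects and zeros over $\sigma$, and such that the interior of each component meets $E_\sigma$. Choose a compact smooth domain $W_1\subset E_\sigma\cap\operatorname{int}W_0$ that meets each component of $W_0$. Require its interior to contain the zeros over $\sigma$ and the defects over $\partial\sigma$.

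Every component of $W_0\setminus\operatorname{int}W_1$ meets $\partial W_1$. Apply the Phillips–Gromov theorem there, with $\partial_0=\partial W_0$. The resulting homotopy of nonzero covectors has the form $g^s\xi$, with $g^s=\mathrm{id}$ wherever it is stationary: subdivide the time interval, then rotate and rescale. Damp the deformation to the trivial one in a collar of $\partial W_1$ contained in $E_\sigma$. It is now allowed, trivial over $\partial\sigma$, and gives the conclusion over $\sigma$. ∎

Fix a function $V^0(x,z)=V_X(x)+V_Z(z)$, where both summands have positive outward derivative on the boundary. By the Poincaré–Hopf theorem, $dV^0$ has total index $\chi(M)=\chi(X)\chi(Z)$.

## 6. The degree obstruction and its converse

In this section $f$ takes values in $\mathbb R^n$ and $X$ is parallelizable, for example a domain in $\mathbb R^n$ or a torus. Each component $G_i$ of $f^{-1}(\operatorname{int}Y)$ maps properly to $\operatorname{int}Y$ and has a degree $d_i$. Only finitely many components meet $f^{-1}(0)$, and the others have degree zero. Let $\Delta=\gcd_i d_i$, with $\Delta=0$ if all $d_i$ vanish. As usual, $0$ divides only $0$.

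**Theorem 1 (Divisibility criterion).**

1. *There is $\varepsilon_0>0$, depending only on $f$, $X$ and $Y$, such that an $\varepsilon_0$-regulator with memory $Z$ can exist only if $\Delta$ divides $\chi(X)\chi(Z)$.*
2. *Let $\dim Z\ge1$. Then $\varepsilon$-regulators with memory $Z$ exist for every $\varepsilon>0$ if and only if $Y\subset f(X)$ and $\Delta$ divides $\chi(X)\chi(Z)$.*
3. *Let $n\ge2$ and $Y\subset f(X)$. Static $\varepsilon$-regulators exist for every $\varepsilon>0$ if $\chi(X)=0$, or if $X$ is a ball and $\deg(f,X,0)=\pm1$.*

*The regulators in items 2 and 3 can be chosen with certificates.*

*Proof. Item 1.* For each $G_i$ meeting $f^{-1}(0)$, choose a connected open set $G_i'$ containing $G_i\cap f^{-1}(0)$, with compact closure in $G_i$. Choose $\varepsilon_0<1/2$ so that $|f|+2\varepsilon_0<1$ on these closures.

Equilibria of an $\varepsilon_0$-regulator have $e\le\varepsilon_0$. Perturb $\eta$ slightly so that its zero set $\Sigma\subset M\times\operatorname{int}Y$ is cut out transversally and $e<2\varepsilon_0$ on it. Then $\Sigma$ is an $n$-manifold with normal bundle $TM$, so it is oriented. The projection $\pi:\Sigma\to\operatorname{int}Y$ is proper, and by Poincaré–Hopf it has degree $\pm\chi(M)$.

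Let $q:\Sigma\to X$ be the other projection. The straight homotopy from $\pi$ to $f\circ q$ has all its zeros in the compact set $\{|\pi|\le2\varepsilon_0\}$. Hence $f\circ q$ also has degree $\pm\chi(M)$ at $0$.

By the choice of $\varepsilon_0$, the map $q$ is proper over each $G_i'$, and so has a degree $\nu_i$ there. The product formula gives $\pm\chi(M)=\sum\nu_id_i$.

*Item 2.* Necessity follows from item 1 and compactness of $X$. Conversely, write $\chi(M)=\sum\nu_id_i$, with $\nu_i=0$ when $d_i=0$, and fix $0<\tau<\min(1,\varepsilon/2)$. For each $\nu_i\ne0$, choose a compact connected smooth domain $K_i\subset G_i$ whose interior contains $G_i\cap f^{-1}((1-\tau)Y)$. Choose $|\nu_i|$ coordinate discs $D\subset\operatorname{int}Z$ for this index, with all discs pairwise disjoint.

Using a coframe of $X$, define on each block $K_i\times D$
$$\xi_y=\big(f(x)-(1-\tau)y,\ \pm z_1,z_2,\dots,z_p\big).$$
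This covector is nonzero on the boundary of the block, and $e\le\tau$ at its zeros. Choose the signs so that the total index is $\chi(M)$. Near $\partial M$ put $\xi=dV^0$.

Each block has connected boundary, so the complement of the blocks is connected. Hopf's theorem extends $\xi_0$ over this complement without zeros. To extend $\xi_y$, interpolate from $y$ to $0$ in collars of the blocks.

Triangulate $Y$ with mesh less than $\varepsilon/2$. Apply Lemma 1 to $(V^0,\xi)$ with
$$\Omega_\sigma=\operatorname{int}M,\qquad E_\sigma=\{m\in\operatorname{int}M:\operatorname{dist}(f(x),\sigma)<\varepsilon/2\}.$$
The sets $E_\sigma$ are nonempty because $Y\subset f(X)$. We obtain functions $V_y$ that equal $V^0$ near $\partial M$ and have all critical points in $\{e<\varepsilon\}$. Both properties survive a sufficiently fine smoothing in $y$. Take $\eta_y=-\nabla V_y$ for a product metric, and $L=V$.

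*Item 3.* If $\chi(X)=0$, use the same construction with no blocks. In the other case, the single block is a slightly smaller ball, carrying the covector $f(x)-y$ or its reflection. ∎

**Corollary 1 (Real parameters).** *Let $f:\mathbb R^n\to\mathbb R^n$ be proper and continuous, $n\ge2$. Let $Y$ be a sufficiently large ball about $0$, and let $X$ be a ball containing $f^{-1}(Y)$ in its interior. If $|\deg f|=1$, static regulators exist for every positive tolerance. Otherwise there is a positive tolerance that no regulator attains with memory a ball, of any dimension.*

*Proof.* For large $Y$, one component $G_i$ contains a ball around $f^{-1}(0)$. Hence $\Delta=|\deg f|$. Balls have Euler characteristic one, so Theorem 1 applies. ∎

## 7. Exact regulation

**Definition 3 (Persistent family).** A *persistent family* assigns to every $y\in Y$ a nonempty set $\mathcal P_y$ of connected components of $\Gamma_y$, with the following property. If $C\in\mathcal P_y$ and $O\supset C$ is open, then $O$ contains a member of $\mathcal P_{y'}$ for all $y'\in Y$ near $y$.

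For finite fibres this is a lower semicontinuous set-valued inverse of $f$. It need not contain a continuous inverse, even locally, as $x\mapsto x^2$ on $\mathbb C$ shows.

**Proposition 2.** *If $X$ is oriented, $f$ takes values in $\mathbb R^n$, and $\deg(f,X,0)\ne0$, then a persistent family exists.*

*Proof.* Call a component of $\Gamma_y$ *essential* if each of its neighbourhoods contains an open set $O$ on which $\deg(f,O,y)$ is defined and nonzero.

Every such $O$ contains an essential component. Otherwise the compact set $\Gamma_y\cap O$ would split into finitely many relatively clopen pieces of degree zero, contradicting additivity. Since degree is locally constant in $y$, the essential components form a persistent family. ∎

**Theorem 2 (Exact regulation).** *The following are equivalent.*

1. *An exact regulator exists for some memory $Z$.*
2. *A persistent family exists.*
3. *For every memory $Z$ with $\dim Z\ge1$, $n+\dim Z\ge4$ and $\chi(X)\chi(Z)=0$, there is an exact regulator with a certificate of tolerance zero.*

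Item 3 implies item 1. Section 8 proves that item 2 implies item 3.

*Proof that item 1 implies item 2.* Take $k=1$. Call a nonempty set $A\subset M$ a *trap for $y$* if, for some $\delta>0$, no solution with $y^*=y$ and $|w|\le\delta$ leaves $A$. A trap for $y$ is a trap for all nearby set points. The set reachable from one point with $|w|\le\delta$ is a connected trap.

Let $\mathcal P_y$ consist of the components $C$ of $\Gamma_y$ such that $O\times Z$ contains a trap for every open $O\supset C$. We claim that the closure of any trap $A$ meets $C\times Z$ for some $C\in\mathcal P_y$.

Let $U_1,U_2,\dots$ be a base of $M$. Choose connected traps $A\supset A_1\supset A_2\supset\cdots$, taking $A_j$ disjoint from $U_j$ whenever possible, and write $A_0=A$. The set $T=\bigcap\overline{A_j}$ is nonempty, compact and connected.

If $U_j$ meets $T$, then every trap in $A_{j-1}$ meets $U_j$. So $U_j$ can be reached from every point of $A_{j-1}$ with arbitrarily small disturbance, without leaving $A_{j-1}$. Concatenate such arcs with undisturbed arcs of unit duration. This gives a solution with $w\to0$ that visits $U_j$ at arbitrarily late times. By exactness, $\overline{U_j}$ meets $\Gamma_y\times Z$.

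It follows that $T\subset C\times Z$ for one component $C$. Every neighbourhood of $T$ contains some $A_j$, so $C\in\mathcal P_y$. This proves the claim, and $A=M$ shows that $\mathcal P_y\ne\emptyset$.

Finally, let $C\in\mathcal P_y$ and let $O\supset C$ be open. Shrink $O$ so that its frontier misses $\Gamma_y$, which is possible because $C$ is a component of a compact set. Choose a trap in $O\times Z$. For $y'$ near $y$ it remains a trap, and the frontier still misses $\Gamma_{y'}$. The claim gives a member of $\mathcal P_{y'}$ that meets $\overline O$, and hence lies in $O$. ∎

**Remark 3 (Reachability is not enough).** Suppose $f^{-1}(Y)$ consists of two sheets folded along the same diameter of a disc $Y$, one covering the left half twice and the other the right half twice. Every target is reachable, and Theorem 1 gives every positive tolerance with one angle. But neither fold point persists, so no exact regulator exists.

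## 8. Construction of the exact regulator

Fix a persistent family, and a memory as in item 3 of Theorem 2. We repeatedly push the critical points of $V$ into cells around persistent components. We then cut the cells along regular levels that are never changed again. A nowhere-zero covector field records that the remaining critical points carry no net index, which allows the process to be repeated.

### 8.1 Stages

For a pair $(V,\xi)$, a *seat at $y$* is a set $C\times\{z\}$ with $C\in\mathcal P_y$, such that near $C\times\{z\}\times\{y\}$ we have $\xi=dV$ and $V$ is independent of $x$.

**Definition 4 (Stage).** A *stage* $(V,\xi,\Omega)$ is a pair with $\xi$ nowhere zero, together with an open set $\Omega\subset\operatorname{int}M\times Y$ containing the defect set, such that every component of every slice $\Omega_y$ contains a seat at $y$.

An initial stage exists with $V=V^0$ and $\Omega=\operatorname{int}M\times Y$. Take $V_X$ constant outside a thin collar of $\partial X$ that misses all $\Gamma_y$. There are two cases.

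- If $\chi(Z)=0$, choose $V_Z$ and a nowhere-zero form $\omega$ on $Z$ so that $\omega=dV_Z$ near $\partial Z$ and near an interior point $z_0$. Put $\xi=dV_X+(1-\beta(x))\omega+\beta(x)\,dV_Z$, where $\beta=1$ near $\partial X$ and $\beta$ is supported in $\{dV_X\ne0\}$.
- If $\chi(X)=0$, choose a nowhere-zero form $\omega$ on $X$ equal to $dV_X$ near $\partial X$, and take $V_Z$ nonconstant. Put $\xi=dV_Z+(1-\beta(z))\,dV_X+\beta(z)\omega$. Here $\beta=1$ near the critical set of $V_Z$, and $\beta=0$ near $\partial Z$ and near an interior regular point $z_0$.

In both cases each $C\times\{z_0\}$ is a seat.

**Proposition 3 (Refinement).** *For every stage $(V,\xi,\Omega)$ and $\delta>0$ there is a stage $(V',\xi',\Omega')$ such that:*

1. *$\overline{\Omega'}\subset\Omega\cap\{e<\delta\}$, and $V'=V$ outside a compact subset of $\Omega$;*
2. *for every $y$, each interval of length $\delta$ contains a value $c$ with $\{V'_y=c\}\cap\Omega'_y=\emptyset$.*

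The proof uses a model cell and one surgery lemma.

### 8.2 Cells and level surgery

Let $O\subset\operatorname{int}X$ be a compact connected smooth domain with nonempty boundary. Let $\rho$ be a smooth function that vanishes on $O$ and, on an exterior collar, is a function of the collar coordinate increasing from $0$ past $4$, with $d\rho\ne0$ off $O$. In a chart of $Z$, choose a centre $z^\circ$ and a radius $r$. Put
$$\zeta=(z-z^\circ)/r,\qquad R=\rho(x)+|\zeta|^2,\qquad h=r\zeta_1,\qquad B^s=\{R\le s\}\quad(0<s\le4).$$
Write $B=B^1$ and $S=\partial B$. Fix $x^\circ\in O$, and let $o_\pm\in S$ be the points with $x=x^\circ$ and $\zeta=(\pm1,0,\dots,0)$. A *slab* is a set $O\times\{z\}$. Cells have two elementary properties.

**(C1)** Every nonempty level set of $h$, in $B^s$ or in its interior, is connected and contains a slab. Indeed, slide $x$ into $O$ and then shrink $\zeta_2,\dots,\zeta_p$ to zero.

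**(C2)** The boundary $\partial B^s$ is connected. On $S$, each nonempty set $\{h<c\}$ is connected and contains $o_-$, and likewise for $\{h>c\}$ and $o_+$. Indeed, move the point $(\sqrt{\rho(x)},\zeta)$ along a meridian of the sphere, while $x$ moves on its collar line. At a pole, first move $x$ within $O$ to $\partial O$.

The gradient lines of $R$ in a product metric give coordinates $(q,R)\in S\times[1/4,2]$. Over $O$, these lines fix $x$ and are radial in $\zeta$.

**Lemma 2 (Level surgery).** *Let $W$ be a compact smooth domain of dimension $N\ge4$. Let $(V,\xi)$ be a pair on $W$ over a compact convex parameter set, with $\xi$ nowhere zero and $\xi=dV$ near $\partial W$. Suppose $c$ is a regular value of $V_y$ and $V_y|_{\partial W}$, and each level $H_y=\{V_y=c\}$ is connected. Suppose also that there is a continuous family of interior charts, centred on $H_y$, with last coordinate $V_y-c$.*

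*Then, for every $\tau>0$, the pair can be deformed so that $c$ is again a regular value with connected levels, and $\xi=dV$ near these levels. During the deformation $\xi$ stays nonzero and $V$ changes only in the charts. The deformation is supported in $\operatorname{int}W\cap\{|V-c|<\tau\}$ and preserves the set $\{|V-c|<\tau\}$.*

*Proof.* The level is two-sided, so Hopf's theorem assigns an integer difference degree to $\xi$ and $dV$ along it. This integer is independent of $y$.

Inside a small ball in the chart, replace the last coordinate by a function with regular value $0$, whose sublevel set is the boundary connected sum of the half-space with $S^i\times D^{N-i}$. Here $i=1$ or $2$. The new level is connected because $N-i-1\ge1$. By scaling, the change can be confined to the prescribed band. Join the old and new functions linearly.

To compute the effect on the difference degree, first homotope $\xi$ to the differential of the last coordinate on the small ball. The change is then, up to a fixed sign, the relative degree of the Gauss map of the new level. The outward Gauss map of a compact Euclidean domain has degree equal to its Euler characteristic. So the relative degree is
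$$\chi(S^i\times D^{N-i})-1=(-1)^i.$$
Both signs are available, and finitely many disjoint surgeries make the difference degree zero.

The new levels form a trivial bundle over the convex parameter set. Hence Hopf's theorem gives a family of homotopies from $\xi$ to $dV$ along the levels, stationary near their boundaries. Extend it to a thin neighbourhood. A final linear interpolation gives $\xi=dV$ near the levels. ∎

### 8.3 Proof of the refinement proposition

We keep the notation $(V,\xi)$ as the pair is modified. Every modification below has compact support in $\Omega$.

**Step 1: Placing cells.** Fix $y_0$. The slice of the defect set at $y_0$ meets finitely many components of $\Omega_{y_0}$. In each of these, choose a seat and a connected, relatively compact open set containing the seat and the defects in that component. Let $U$ be the union of these open sets.

Around each chosen seat take a box $O^+\times D\subset U$. Here $O^+$ is a collared enlargement of a domain $O$ as in §8.2, the persistent component lies in $\operatorname{int}O$, and $\{\rho\le4\}\subset\operatorname{int}O^+$. The disc $D$ has $V_{y_0}$ as its first coordinate $z_1$. For small boxes, the following hold for all $y$ in an open neighbourhood $P$ of $y_0$:

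- $\overline U\subset\Omega_y$, and $U$ contains the defects at $y$;
- $e(\cdot,y)<\delta$ on $O^+$, and $\operatorname{int}O$ contains a member of $\mathcal P_y$;
- on the box, $\xi_y=dV_y$ and $V_y=g_y(z)$, with $|dg_y-dz_1|\le1/100$.

Triangulate $Y$ so finely that, for every vertex $v$, one such neighbourhood $P_v$ contains the closed stars of $v$ and of its neighbours. Assign the corresponding set $U_v$ and boxes to $v$. Write $\operatorname{St}v$ for the closed star, $\operatorname{Lk}v$ for the link, and $\lambda_v$ for the barycentric coordinate.

Index all the boxes of all vertices by $j$, and let $v(j)$ be the vertex of box $j$. Choose distinct centres $z_j^\circ$ in the interiors of the discs. Choose $r$ so small that the discs $|\zeta_j|\le4$ are pairwise disjoint and lie in their charts. This defines disjoint cells $B_j^4$.

Put $b_j(y)=g_y(z_j^\circ)$. Add to $V$ the function $b_j+h_j-g_y$, multiplied by three cutoffs:

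- one in $y$, equal to $1$ on $\operatorname{St}v(j)$ and supported in $P_{v(j)}$;
- one in $x$, equal to $1$ on $\{\rho\le4\}$ and supported in $\operatorname{int}O^+$;
- one in $\zeta_j$, equal to $1$ for $|\zeta_j|\le2$, supported in $|\zeta_j|<4$, and with gradient at most $1$.

This changes $\partial V/\partial z_1$ by at most $5/100$. We may therefore reset $\xi=dV$ there without creating zeros. Now
$$(V,\xi)=(b_j+h_j,\,dh_j)\quad\text{on }B_j^4\times\operatorname{St}v(j).\tag{3}$$

**Step 2: Moving the defects into the cells.** Enlarge $U_v$ to $U_v^+$ by adding $\operatorname{int}B_j^4$ whenever $v(j)$ is adjacent to $v$ and $B_j^3$ meets $U_v$. Define
$$\Omega_\sigma=\bigcup_{v\in\sigma}U_v^+\ \setminus\bigcup_{j:\ \sigma\subset\operatorname{Lk}v(j)}B_j^3,\qquad E_\sigma=\bigcup_{j:\ v(j)\in\sigma}\operatorname{int}B_j.$$
Both sets increase with $\sigma$, and $E_\sigma\subset\Omega_\sigma\subset\Omega_y$ for $y\in\sigma$. The defects over $\sigma$ lie in $\Omega_\sigma$, because the boxes have no defects over their sets $P_v$.

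Each removed cell is either contained in the union of the $U_v^+$ or disjoint from it. Its boundary is connected, so its removal disconnects no component. Thus every component of $\Omega_\sigma$ meets $E_\sigma$, and we apply Lemma 1.

The identity (3) still holds on $B_j^3\times\operatorname{Lk}v(j)$. For parameters near the link, the pair is therefore close to $(b_j+h_j,dh_j)$ on $B_j^3$. Choose a cutoff $\beta$ supported in this region and equal to $1$ on $B_j^2$ for parameters closer still to the link. Replace the pair by
$$\widetilde V=V+\beta\,(b_j+h_j-V),\qquad \widetilde\xi=d\widetilde V+(1-\beta)(\xi-dV).$$
This creates no zeros and no new defects. We obtain $\theta\in(0,1/4)$ such that:

- the defect set lies in $\bigcup_j\operatorname{int}B_j\times\{\lambda_{v(j)}\ge4\theta\}$;
- $V=b_j+h_j$ on $B_j^2$ when $y\in\operatorname{St}v(j)$ and $\lambda_{v(j)}(y)\le4\theta$.

**Step 3: Making levels connected.** Choose $A\ge1$ so that $|V_y-b_j(y)|<Ar/2$ on $S_j\times\operatorname{St}v(j)$ for every $j$. Let $I$ be a compact interval whose interior contains all values of $V$ and all values $b_j(y)\pm Ar$ over the stars. Subdivide it into intervals $I_l$ of length less than $\min(\delta/2,r)$.

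By Sard's theorem and compactness, there is a compact set $\mathcal A\subset Y\times I$ with two properties:

- for $(y,c)\in\mathcal A$, the value $c$ is regular for every $V_y|_{S_j}$;
- for every $y$ and $l$, some $(y,c)$ with $c\in\operatorname{int}I_l$ is interior to $\mathcal A$.

Work in one cell, over its star, and drop the index. Write $\lambda=\lambda_{v(j)}(y)$.

The sets $S\cap\{V_y<c\}$ vary locally by isotopy for $(y,c)\in\mathcal A$. By compactness, one finite set $T_-$ meets all their components. Similarly, a finite set $T_+$ meets all components of the sets $S\cap\{V_y>c\}$. We may take $T_-$, $T_+$ and $\{o_\pm\}$ disjoint.

Since $S$ is connected and has dimension at least three, an isotopy fixing $o_\pm$ carries $T_-$ into $\{h<-r/2\}$ and $T_+$ into $\{h>r/2\}$. Extend it to an isotopy supported in $\operatorname{int}B^2$ and preserving $R$. Push the pair forward by this isotopy, using time $0$ for $\lambda\le3\theta$ and time $1$ for $\lambda\ge4\theta$.

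Let $A(y)\in[1,A]$ be continuous, equal to $1$ for $\lambda\le2\theta$ and to $A$ for $\lambda\ge3\theta$. On $S$ put
$$F_0=V_y,\qquad F_1=b+A(y)h.$$
Then $|F_0-b|\le A(y)r$. Moreover, for $(y,c)\in\mathcal A$:

**(∗)** Every component of $\{F_0<c\}$ contains a point where $F_1<c$. The same holds with both inequalities reversed.

For $\lambda\ge4\theta$, use the moved points of $T_-$, where $F_1<b-Ar/2<F_0$. For $\lambda\le4\theta$, the function $F_0$ is $b+h$ composed with a diffeomorphism fixing $o_\pm$. Its sublevel sets are connected by (C2), and $F_1\le F_0$ at $o_-$. The reversed statement is symmetric.

Choose $s_0\in(1,2)$ so close to $1$ that, for $(y,c)\in\mathcal A$, the value $c$ is regular on each slice $S\times\{R\}$ with $1\le R\le s_0$. Put $B^+=B^{s_0}$.

Let $\kappa(q,R)=(q,\kappa_0(R))$, where $\kappa_0$ is smooth, is the identity near $1/4$ and near $[s_0,2]$, equals $1$ on $[1/2,1]$, and has positive derivative elsewhere. Extend $\kappa$ by the identity. Let $\mu(R)$ be smooth, equal to $1$ for $R\le1/2$ and to $0$ for $R\ge1$, and strictly decreasing in between. For $\lambda\ge2\theta$, replace $V$ by
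$$(1-\mu)\,V\circ\kappa+\mu\,\big(b+A(y)\,h\circ\kappa\big).\tag{4}$$
At $\lambda=2\theta$ this is $b+h\circ\kappa$. As $\lambda$ decreases from $2\theta$ to $\theta$, move $\kappa_0$ linearly to the identity. Leave $\xi$ unchanged. The defects in this cell now lie in $\operatorname{int}B^+\times\{\lambda\ge\theta\}$.

**Claim.** *Let $\lambda(y)>0$ and $(y,c)\in\mathcal A$, and let $c$ be a regular value of the new $V_y$. If $H=\{V_y=c\}\cap\operatorname{int}B^+$ is nonempty, it is connected and contains a slab $O\times\{z\}$. Also, $V_{y'}(\cdot,z')$ is constant on $O$ for all $(z',y')$ near $(z,y)$.*

For $\lambda<2\theta$, the reparametrization is a diffeomorphism that preserves slabs, so the claim follows from (C1).

Let $\lambda\ge2\theta$. The map $\kappa$ is a homeomorphism from the core $B^{1/2}$ to $B$. So $H$ meets the core in a connected set, by (C1). In the outer layer $1\le R<s_0$, the level is a product by the choice of $s_0$. It remains to join each point $(q,R)\in H$ with $1/2\le R\le1$ to the core. In this shell,
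$$V=(1-\mu)F_0(q)+\mu F_1(q).$$

If $F_1(q)=c$, then either $R=1/2$ or the whole radial segment lies in $H$.

If $F_1(q)>c$, then $F_0(q)\le c$. Since $c$ is regular for $F_0$, property (∗) gives a path from $q$ that immediately enters $\{F_0<c\}$, stays there, and ends in $\{F_1<c\}$. Stop it when $F_1$ first equals $c$. The formula
$$\mu=\frac{c-F_0}{F_1-F_0}$$
lifts this path continuously to $H$, ending at $R=1/2$. The case $F_1(q)<c$ is symmetric. Hence $H$ is connected and meets the core.

The values $b\pm A(y)r$ are the extrema of (4) on $B$ and are attained in its interior, so they are critical. Therefore $|c-b|<A(y)r$, and $H$ contains a slab in the open core. There $V$ is independent of $x\in O$, also for nearby parameters. This proves the claim.

**Step 4: Freezing levels.** For each $y_0$ and $l$, choose $c\in\operatorname{int}I_l$ with $(y_0,c)$ interior to $\mathcal A$. By Sard's theorem we may require $c$ to be regular for $V_{y_0}$ and for its restrictions to all $\partial B_j^+$.

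Choose compact convex neighbourhoods $Q\subset\operatorname{int}Q^+$ of $y_0$, with interiors taken relative to $Y$. Make $Q^+$ so small that these conditions persist on it and every $\lambda_v$ varies on it by less than $\theta$.

Suppose $\lambda_{v(j)}(y_0)>0$ and the level meets $B_j^+$. Along its slab, the $z$-derivative of $V$ is nonzero. The implicit function theorem at $\partial O_j$ then gives a point of the level with $x\notin O_j$. Choose a chart there as in Lemma 2, disjoint from $O_j\times Z$, and shrink $Q$ and $Q^+$ so that it persists over $Q^+$.

Select finitely many triples $(c,Q,Q^+)$ so that, for each $l$, the sets $Q$ with $c\in I_l$ cover $Y$. All the conditions are open in $c$, so we may make the values distinct. Surround them by disjoint bands $(c-\tau,c+\tau)\subset I$.

For each triple and each cell, proceed as follows.

- If $\lambda_{v(j)}>0$ throughout $Q^+$ and the level meets the cell, apply Lemma 2 on $B_j^+$. Use the full deformation near $Q$ and cut it off inside $Q^+$.
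- If $\lambda_{v(j)}$ vanishes somewhere on $Q^+$, it is less than $\theta$ there. The cell had no defects over $Q^+$, and nothing is needed.

The modifications do not interfere, because cells are disjoint and bands are disjoint. They leave $V$ unchanged on the slabs of the cell. Call the resulting pair $(V',\xi')$, and set
$$\Omega'=\bigcup_j\big(\operatorname{int}B_j^+\times\{\lambda_{v(j)}>0\}\big)\ \setminus\ \bigcup_{(c,Q)}\{(m,y):y\in Q,\ V'_y(m)=c\}.$$
This set is open and contains the defect set. Item 1 follows from Step 1. For item 2, an interval of length $\delta$ contains either some $I_l$ or a value not taken by $V'$.

It remains to find seats. A component $W$ of $\Omega'_y$ lies in some $\operatorname{int}B_j^+$. At least one removed level crosses this cell, because the range of $V'_y$ on it contains $(b_j-r,b_j+r)$, and hence some $I_l$. So $W$ borders a removed level inside the cell.

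That level is connected and two-sided, so $W$ contains one whole side of a thin neighbourhood of it. The level contains a slab, near which $\xi'=dV'$ and $V'$ is independent of $x\in O_j$. Shift the slab slightly in $z$, into $W$. Since $\operatorname{int}O_j$ contains a member of $\mathcal P_y$, the shifted slab contains a seat. ∎

### 8.4 Passage to the limit

Apply Proposition 3 repeatedly, with $\delta=1/i$, to obtain stages $(V_i,\xi_i,\Omega_i)$. Put
$$\Sigma=\bigcap_i\overline{\Omega_i},\qquad \mathcal G=(M\times Y)\setminus\Sigma.$$
Then $\Sigma$ is a compact subset of $\{e=0\}\cap(\operatorname{int}M\times Y)$. All later functions agree with $V_i$ on a neighbourhood of the complement of $\Omega_i$. They therefore define a family $V$ on $\mathcal G$, with $dV\ne0$ and $V=V^0$ near $\partial M$.

A partition of unity gives a smooth family of vector fields $\widetilde\eta$ on $\mathcal G$, with $dV(\widetilde\eta)<0$ and $\widetilde\eta=-\nabla V^0$ near $\partial M$. Take countably many nonnegative bump functions $\beta_i$, compactly supported in $\mathcal G$, whose positivity sets cover $\mathcal G$. For sufficiently small positive weights $a_i$, the sum
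$$\eta=\sum_i a_i\beta_i\widetilde\eta$$
is smooth on $M\times Y$ and vanishes exactly on $\Sigma$. This is the controller. Denote its forward flow by $\varphi_y^t$.

To build a certificate, fix $(m_0,y_0)\in\mathcal G$. The orbit segment $\varphi^t_{y_0}(m_0)$, $0\le t\le1$, misses $\Sigma$. For large $i$ it therefore misses $\overline{\Omega_i}$, and $V_i=V$ decreases along it by more than $2/i$. Proposition 3 gives a value $c$, strictly between the endpoint values, whose whole level misses $(\Omega_i)_{y_0}$. On that compact level, $dV_{i,y_0}(\eta_{y_0})<0$.

Choose a smooth nondecreasing function $\beta$, with $\beta'(c)>0$ and with $\beta'$ supported very near $c$. Put $\psi=\beta\circ V_{i,y_0}$. For all $y$ near $y_0$, we have $d\psi(\eta_y)<0$ wherever $d\psi\ne0$. Take a bump function $\alpha(y)\ge0$ supported in this neighbourhood, with $\alpha(y_0)>0$, and set
$$L^0(m,y)=\alpha(y)\int_0^1\psi(\varphi_y^t(m))\,dt.$$
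Then
$$dL^0_y(\eta_y)=\alpha(y)\big[\psi(\varphi_y^1(m))-\psi(m)\big]\le0,$$
with strict inequality near $(m_0,y_0)$. Points of $\Sigma$ are equilibria. So $d\psi=0$ at those with $\alpha(y)>0$, and hence $dL^0=0$ on all of $\Sigma$.

Countably many of these neighbourhoods cover $\mathcal G$. Sum the corresponding functions with sufficiently small positive weights. The result is a smooth $L$ with $dL(\eta)<0$ on $\mathcal G$ and $dL=0$ on $\Sigma$. It is a certificate of tolerance zero, and Proposition 1 completes the proof of Theorem 2. ∎

## 9. Relation to feedback linearization

The regulators above need not resemble the inverse Jacobian at regular points. An internal copy of the configuration restores this property.

**Proposition 4.** *Let $f:\mathbb R^n\to\mathbb R^n$ be smooth and $X\subset\mathbb R^n$ a compact smooth domain. Suppose an exact regulator with a certificate is given, and let $Y_0\subset Y$ be a compact set of regular values of $f|_X$. Run the regulator at gain $k$ on an internal state $(q,z)\in X\times Z$, without disturbance.*

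*There is a smooth map $\Phi:X\times Y\to\mathbb R^n$ for which the law*
$$u=\tfrac{d}{dt}\Phi(q,y^*)-k\big(x-\Phi(q,y^*)\big)$$
*has the following properties. The difference $x-\Phi$ decays as $e^{-kt}$. If it is initially zero, then $|u|\le C(k+|\dot y^*|)$, and*
$$f(x)=y^*,\qquad u=Df(x)^{-1}\dot y^*$$
*at all times $t\le T$ with $y^*(t)\in Y_0$, except for a set of measure at most $C\big(1+\int_0^T|\dot y^*|\big)/k$.*

*Proof.* Near the compact set $\{(q,y):y\in Y_0,\ f(q)=y\}$, the inverse function theorem defines a smooth solution $\bar x(q,y)$ of $f(x)=y$ close to $q$. Put $\Phi=q+\beta(\bar x-q)$, where $\beta$ is a cutoff equal to $1$ near that set.

For some $\varepsilon>0$, we have $f(\Phi(q,y))=y$ on a neighbourhood of $\{y\in Y_0,\ e(q,y)\le\varepsilon\}$. The law gives $\frac d{dt}(x-\Phi)=-k(x-\Phi)$. Apply (2) to $q$, and differentiate $f(\Phi)=y^*$ at almost every remaining time. ∎

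## 10. Applications

**The smallest universal memory.** Fix $n\ge3$. A memory $Z$ supports an exact regulator for every $n$-dimensional problem that admits one if and only if $\chi(Z)=0$.

Sufficiency is Theorem 2. For necessity, take
$$f(x)=\big((x_1+ix_2)^D,x_3,\dots,x_n\big)$$
on the ball of radius two, with $D>|\chi(Z)|$. This problem is solvable by Proposition 2. It has $\Delta=D$, so Theorem 1 excludes every such $Z$ with $\chi(Z)\ne0$. The circle is thus the smallest universal memory.

**Arms with unlimited revolute joints.** Here $X$ is a torus, so $\chi(X)=0$. For $n\ge3$, one real parameter suffices for exact regulation whenever a persistent family exists.

The two-link arm of [1] has $f(q)=e^{iq_1}(1+e^{iq_2})$. Let $Y$ be its entire workspace, the disc of radius two. For $y\ne0$, the solutions
$$q_2=\pm2\arccos(|y|/2),\qquad q_1=\arg y-q_2/2$$
vary continuously. At $y=0$ the fibre is a circle, and each of its neighbourhoods contains all nearby fibres. So all components persist. Static feedback attains every positive tolerance, and two real states give exact regulation, including full extension and the self-motion at the base.

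**Root finding from every initial state.** Let $Y$ be the unit ball of coefficients of monic complex polynomials of degree $D$. Let $X=\{|x|\le2\}$, and let $e$ be the modulus of the polynomial. Roots depend continuously on the coefficients, so they all persist.

Theorem 2 gives a flow on the product of $X$ with an annulus, smooth in the coefficients, whose $x$-component converges to a root from every initial state. This includes polynomials with multiple roots and allows vanishing disturbances. Restricting to $x^D-y$ and applying Theorem 1 shows that any memory with this property has Euler characteristic divisible by $D$.

## 11. Future directions

Theorem 2 decides whether an exact regulator exists, but it does not list every memory that supports one. When $\chi(X)\chi(Z)\ne0$, we do not know whether persistence and divisibility together suffice. The restriction $n+\dim Z\ge4$ comes from Lemma 2, so exact regulation of planar systems with one angle is also left open.

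The construction gives no convergence rate and no useful bound on the constant in (2). Effective versions for polynomial maps, and versions using only measured outputs, would be needed for implementation.

## 12. Conclusion

For kinematic systems on compact configuration spaces, exact robust regulation by smooth feedback with compact memory is possible precisely when components of the solution set persist. With at least three degrees of freedom, one angle then handles all singularities at once. For square systems on parallelizable manifolds, the positive-dimensional memories that attain every positive tolerance are determined by a single divisibility condition. Adding bounded real continuation parameters can restore the rank at a point, but it does not change that condition.
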